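\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\e}{\epsilon}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fh}{\mathfrak{h}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Way-points for non-singular quantum control:\\
the optimal order for piecewise analytic fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ho, Rabitz and Turinici proved that a trajectory of a controllable $N$-level
system is non-singular once it has visited $2N^2-2N$ propagators, or
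way-points, chosen according to the dipole. We keep their setting (one field,
real symmetric Hamiltonian and dipole) and look for lists that serve all
controllable systems at once. For piecewise analytic fields with any finite
number of pieces, almost every list of $N+4$ way-points suffices. This order is
optimal: no list of fewer than $\lfloor N/56\rfloor$ way-points suffices, even
for piecewise constant fields with two values. For analytic fields almost every
list of three way-points suffices, whatever $N$. For arbitrary integrable fields
we give an explicit list of $\lfloor(2N^2+N)/3\rfloor-2$ way-points, with no
condition on the entries of the dipole.

\medskip\noindent
{\bf Keywords} quantum control $\cdot$ singular control $\cdot$ control
landscape $\cdot$ way-points
\end{abstract}

\section{Introduction}

The laser fields used to steer atoms and molecules are usually found by a local
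search, in a simulation or directly in the laboratory. The standard explanation
for the success of such searches~\cite{RHR} assumes that small changes of the
field can move the final propagator in every direction. This paper asks how much
must be known about a trajectory in order to be sure of that property.

We consider a system with $N\ge2$ levels, a field-free Hamiltonian $H_0$ and a
dipole moment $\mu$, driven by a real field $\e\in L^1(0,T)$. Its propagator
solves
\begin{equation}\label{eq:prop}
i\frac{\partial}{\partial t}U(t,0)=\big(H_0-\e(t)\mu\big)U(t,0),
\qquad U(0,0)=I .
\end{equation}
Let $\LL$ be the Lie algebra generated by $-iH_0$ and $-i\mu$. Throughout, the
dipole has zero trace and the system is controllable:
\begin{equation}\label{hyp}
\Tr(\mu)=0,\qquad \LL=su(N)\ \text{ or }\ \LL=u(N).
\end{equation}
Our main setting is the \emph{real case} of~\cite{HRT}, in which $H_0$ and $\mu$
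are real symmetric. We also treat the \emph{Hermitian case}, in which they are
arbitrary Hermitian matrices.

For an initial density matrix $\rho_0$ and an observable $O$, the quantity to be
maximized is $\langle O\rangle(T)=\Tr\big(U(T,0)\rho_0U^*(T,0)O\big)$. Viewed as
a function of $\e$, it is called the control landscape.

\section{Motivation: singular fields and the number of way-points}

The derivative of the map $\e\mapsto U(T,0)$ is
\begin{equation}\label{eq:der}
U^*(T,0)\,\delta U(T,0)=i\int_0^T\delta\e(t)\,\hmu(t)\,dt,
\qquad \hmu(t)=U^*(t,0)\,\mu\,U(t,0).
\end{equation}
The field is \emph{non-singular} if the matrices $\hmu(t)$, $t\in[0,T]$, span
the Hermitian matrices of zero trace, and \emph{singular} otherwise. A
non-singular field is critical for the landscape only if $U(T,0)$ is critical
for the kinematic map $U\mapsto\Tr(U\rho_0U^*O)$. Singular fields can produce
other critical points, and even traps~\cite{WDHR,FS}.

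Ho, Rabitz and Turinici~\cite{HRT} showed that non-singularity is guaranteed
once the trajectory has passed through suitable way-points. They obtained a list
of $2N^2-2N$ way-points depending on $\mu$, and, by compactness, a finite list
of unspecified length that is independent of $\mu$. They also gave an explicit
list, with a length of order $N^2$, for the dipoles with $\mu_{ij}\neq0$ for all
$i\ne j$, and they expected that this restriction could be relaxed. We know of
no later improvement of these lists.

We use the following terms. A trajectory \emph{visits} $W\in U(N)$ if $U(t,0)$
equals $W$ up to a phase for some $t\in[0,T]$. A list $(W_1,\dots,W_m)$ is
\emph{universal} for a class of fields if, for every system
satisfying~\eqref{hyp} and every $T>0$, each field of the class whose trajectory
visits all the $W_k$ is non-singular. Neither the times nor the order of the
visits is prescribed. ``Almost every list'' refers to Haar measure on $U(N)^m$.

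A field has \emph{$s$ analytic pieces} if there are $0=\tau_0<\dots<\tau_s=T$
such that on each $(\tau_{j-1},\tau_j)$ it agrees with a function that is real
analytic near $[\tau_{j-1},\tau_j]$. It is \emph{piecewise analytic} if this
holds for some finite $s$. Piecewise constant fields and splines are examples.
Band-limited fields and finite sums of Gaussian pulses have $s=1$.

We obtain universal lists of the following lengths.
\begin{center}
\begin{tabular}{llll}
\hline
Fields & Real case & Hermitian case & \\
\hline
integrable & $\lfloor(2N^2+N)/3\rfloor-2$ & $N^2-2$ & Theorem~\ref{thm:all}\\
piecewise analytic & $N+4$ & $2N+4$ & Theorem~\ref{thm:pa}(a)\\
at most $s$ analytic pieces & $s+2$ & $s+2$ & Theorem~\ref{thm:pa}(b)\\
\hline
\end{tabular}
\end{center}
The first line strengthens all three results of~\cite{HRT} with no added
hypothesis. Theorem~\ref{thm:low} shows that the second line is optimal up to a
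constant factor.

Two neighbouring questions have been studied in control theory. Sontag~\cite{S92}
showed that generic smooth controls of a strongly accessible analytic system are
non-singular. This does not cover every field through given points. The Sard
problem asks whether, for one fixed system, the points reached by singular
trajectories form a null set. The answer is positive in Carnot groups for
piecewise analytic controls with a large radius of convergence~\cite{LRT24}, and
for rank two distributions on metabelian groups~\cite{LLNPR}; see
also~\cite{BPR} for singular curves of minimal rank. It is negative for general
smooth distributions~\cite{LRT26}. A Sard property for each system would not by
itself give a universal list, because the null set varies with the system, which
has of the order of $N^2$ parameters. We need each way-point to impose many
conditions. We then count conditions against parameters, as Sontag~\cite{S02}
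does for identification experiments.

\section{Way-points for arbitrary fields}\label{sec:all}

Put $d=N^2-1$ and equip $su(N)$ with the scalar product
$\langle X,Y\rangle=-\Tr(XY)$. Removing the trace of $H_0$ changes only the phase
of the propagator. We may therefore write~\eqref{eq:prop} as
\begin{equation}\label{eq:AB}
\dot U=(A+\e B)U,\qquad U(0)=I,\qquad U(t)\in SU(N),
\end{equation}
where $A=-i(H_0-\Tr(H_0)I/N)$ and $B=i\mu$ generate $su(N)$.

Rescaling time and making an affine change of $\e$, we can make $A$ and $B$
orthonormal. This affects neither the visited points, nor singularity, nor the
class of the field. Let $\cS$ be the set of the resulting pairs $(A,B)$. It is an
open semialgebraic subset of the manifold of orthonormal pairs in a space of
dimension $N(N+1)/2-1$ (real case) or $d$ (Hermitian case). Its dimension is thus
\begin{equation}\label{eq:p}
p=N^2+N-5\ \text{ (real case)},\qquad p=2N^2-5\ \text{ (Hermitian case)}.
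\end{equation}

For $X\in su(N)$ write $\hat X=U^{-1}XU$. A field is singular exactly when there
is a unit vector $Z\in su(N)$, called a multiplier, with
$\langle Z,\hat B(t)\rangle=0$ for all $t$. Set $M=UZU^{-1}$ and
$h_X=\langle M,X\rangle=\langle Z,\hat X\rangle$. These functions are absolutely
continuous, and
\begin{equation}\label{eq:h}
\dot M=[A+\e B,M],\qquad \dot h_X=h_{[X,A]}+\e\,h_{[X,B]}.
\end{equation}
Let $C=[A,B]$, which is non-zero and orthogonal to $A$ and $B$. Taking $X=B$ and
then $X=A$ in~\eqref{eq:h} gives the classical relations~\cite{BC}
\begin{equation}\label{eq:three}
\langle M,B\rangle=0,\qquad \langle M,C\rangle=0,\qquad
\langle M,A\rangle=\langle Z,A\rangle ,
\end{equation}
valid at every time along a singular trajectory. In particular $(A,B,M(t))$
always belongs to
\[
\cP=\{(A,B,Z):\ (A,B)\in\cS,\ \|Z\|=1,\ Z\perp B,\ Z\perp C\},
\]
a semialgebraic analytic manifold of dimension $p+d-3$.

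\begin{thm}\label{thm:all}
Let $m=\lfloor(2N^2+N)/3\rfloor-2$ in the real case and $m=N^2-2$ in the
Hermitian case. Almost every list of $m$ way-points is universal for integrable
fields. One universal list is
\begin{equation}\label{eq:cayley}
W_k=(I+iX_k)(I-iX_k)^{-1},\qquad k=1,\dots,m,
\end{equation}
where the $X_k$ are Hermitian and their $mN^2$ real coordinates (diagonal
entries, real and imaginary parts of the entries above the diagonal) are
$\exp\sqrt2,\ \exp\sqrt3,\ \exp\sqrt5,\dots$, taken over the first $mN^2$ primes.
\end{thm}

\begin{rem}
The proofs in~\cite{HRT} show that the matrices $W_k^*\mu W_k$ themselves span.
Such an argument needs at least $N^2-2$ way-points besides the identity. In the
real case Theorem~\ref{thm:all} goes below that threshold.
\end{rem}

\begin{proof}
We first check that the three equations~\eqref{eq:three} never degenerate.

\begin{lemma}\label{lem:three}
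Let $N\ge3$ and $(A,B,Z)\in\cP$. The solutions $M$ of~\eqref{eq:three} in the
orbit $\cO=\{UZU^{-1}:U\in SU(N)\}$ form a set of codimension at least $3$ in
$\cO$.
\end{lemma}

\begin{proof}[Proof of the lemma]
Otherwise this set contains a semialgebraic smooth submanifold $\cY\ne\emptyset$
of codimension at most $2$. Regard $h_X$ as a function on $\cO$. Its differential
sends the tangent vector $[X',M]$ to
$\langle M,[X,X']\rangle=\langle[M,X],X'\rangle$.

Suppose that $[A,M]$ and $[B,M]$ are independent at some point of $\cY$. Near
that point $dh_A$ and $dh_B$ are independent, so
$T\cY=\ker dh_A\cap\ker dh_B$. Since $h_C=0$ on $\cY$, the vector fields
$M\mapsto[A,M]$ and $M\mapsto[B,M]$ are tangent to $\cY$ there. So are their
iterated brackets. These span $T\cO$, a contradiction. Hence $\cY$ is covered by
the sets
\[
\cO_X=\{M\in\cO:[X,M]=0\},\qquad X\in\operatorname{span}(A,B),\quad \|X\|=1 .
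\]

Each $\cO_X$ is a finite union of orbits of the centralizer of $X$, one for each
way of distributing the eigenvalues of $Z$ among the eigenspaces of $X$.
Diagonalize $M\in\cO_X$ and $X$ together, with entries $z_j$ and $x_j$. The orbit
through $M$ has codimension $2\kappa$ in $\cO$, where $\kappa$ is the number of
pairs $j<k$ with $z_j\ne z_k$ and $x_j\ne x_k$.

We have $\kappa\ge1$. Indeed, we may assume $z_1\ne z_2$. If $x_1=x_2$, any $k$
with $x_k\ne x_1$ forms such a pair with $1$ or with $2$. Suppose now that
$\kappa=1$, the only pair being $\{1,2\}$. For $k\ge3$, $(z_k,x_k)$ must equal
$(z_1,x_2)$ or $(z_2,x_1)$, and these two values cannot both occur. Thus $M$ and
$X$ each have an eigenvalue of multiplicity $N-1$, and their simple eigenvectors
are orthogonal.

Call $X$ exceptional if it has an eigenvalue of multiplicity $N-1$. Up to sign,
the unit circle of $\operatorname{span}(A,B)$ contains at most one exceptional
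element. Otherwise the span of two simple eigenvectors would be invariant under
$A$ and $B$, which is impossible for $N\ge3$. The sets $\cO_X$ with $X$ not
exceptional have codimension at least $4$. They form a semialgebraic family with
one parameter, so their union has codimension at least $3$.

It follows that an exceptional $X_0$ exists, with simple eigenvector $w$, and
that $\cY$ contains a non-empty open part of an orbit
\[
\{\,i\lambda(\psi\psi^*-I/N):\ \psi\perp w,\ \|\psi\|=1\,\},\qquad\lambda\ne0 .
\]
Complete $X_0$ to a basis $X_0,X_1$ of $\operatorname{span}(A,B)$.
By~\eqref{eq:three}, $\psi^*X_1\psi$ is constant on an open subset of the unit
sphere of $w^\perp$. The compression of $X_1$ to $w^\perp$ is therefore scalar.
Then $\operatorname{span}(w,X_1w)$ is invariant under $X_0$ and $X_1$, which is
again impossible.
\end{proof}

Consider the semialgebraic set of all
$(A,B,Z,W_1,\dots,W_m)\in\cP\times U(N)^m$ such that every $W_kZW_k^{-1}$
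solves~\eqref{eq:three}. Let $\mathcal B$ be its projection to $U(N)^m$. Every
list outside $\mathcal B$ is universal.

The map $W\mapsto WZW^{-1}$ is a submersion onto $\cO$. For $N\ge3$,
Lemma~\ref{lem:three} and the dimension theory of semialgebraic sets~\cite{BCR}
therefore give
\[
\dim\mathcal B\le(p+d-3)+m(N^2-3).
\]
Here $p+d-3$ equals $2N^2+N-9$ in the real case and $3N^2-9$ in the Hermitian
case. Both are less than $3m$, so $\dim\mathcal B<mN^2$. For $N=2$ the matrices
$A,B,C$ form a basis, and~\eqref{eq:three} forces $M=Z$, a condition of
codimension $2$. As $(\dim\cP,m)$ is then $(1,1)$ or $(3,2)$, the same conclusion
holds. Thus $\mathcal B$ is a null set.

The transform in~\eqref{eq:cayley} is a diffeomorphism from the Hermitian
matrices onto an open subset of $U(N)$. Hence the preimage
$\mathcal B'\subset\RR^{mN^2}$ of $\mathcal B$ has empty interior. It is defined
by a first-order formula with rational coefficients. By the Tarski--Seidenberg
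theorem~\cite{BCR} it is a Boolean combination of sign conditions on finitely
many non-zero polynomials with rational coefficients. A point of $\mathcal B'$ at
which none of them vanishes would be an interior point. So every point of
$\mathcal B'$ has algebraically dependent coordinates. The square roots of the
primes are linearly independent over $\mathbb Q$, so their exponentials are
algebraically independent by the Lindemann--Weierstrass theorem. The
list~\eqref{eq:cayley} therefore lies outside $\mathcal B$.
\end{proof}

\section{Way-points for piecewise analytic fields}

So far we have used only what happens at the instants of the visits. For
piecewise analytic fields the motion between the visits can be used as well, and
this lowers the order of the count.

\begin{thm}\label{thm:pa}
\emph{(a)} Let $m=N+4$ in the real case and $m=2N+4$ in the Hermitian case.
Almost every list of $m$ way-points is universal for piecewise analytic fields.

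\emph{(b)} In both cases and for every $s\ge1$, almost every list of $s+2$
way-points is universal for the fields with at most $s$ analytic pieces. In
particular three way-points suffice for analytic fields.
\end{thm}

\begin{proof}
We keep the normalization~\eqref{eq:AB}. The map $U(1)\times SU(N)\to U(N)$ is a
covering. It is therefore enough to prove that the tuples
$(U(t_1),\dots,U(t_m))$ produced by singular fields of the given class, over all
systems in $\cS$, form a null subset of $SU(N)^m$.

We begin by placing all singular analytic pieces in countably many
finite-dimensional families. The feedback formula~\eqref{eq:feedback} below is
known~\cite{BC,WDHR}. Its denominator may vanish along the trajectory, and we
avoid these zeros by moving in complex time.

\begin{lemma}\label{lem:fam}
There are countably many real analytic functions
$\eta_\nu:\Omega_\nu\times I_\nu\to\RR$, with $\Omega_\nu$ open in $\cP$ and
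$I_\nu$ an open interval, that have the following property. Let $\e$ be singular
for $(A,B)\in\cS$ and agree on $(a,b)$ with a function analytic near $[a,b]$.
Then there are $\nu$ and $M_0$ with $(A,B,M_0)\in\Omega_\nu$,
$[a,b]\subset I_\nu$ and $\e=\eta_\nu(A,B,M_0;\cdot)$ on $(a,b)$.
\end{lemma}

\begin{proof}[Proof of the lemma]
Consider $B$ and the brackets $[\dots[[B,Y_1],Y_2],\dots,Y_j]$ with
$Y_i\in\{A,B\}$. They span a non-zero ideal of $su(N)$, hence all of $su(N)$.
Choose a shortest one whose function $h$ does not vanish identically on $[a,b]$.
It is not $B$, so it is $[X,A]$ or $[X,B]$ for a bracket $X$ with $h_X\equiv0$ on
$[a,b]$. By~\eqref{eq:h}, $h_{[X,A]}+\e h_{[X,B]}=0$ on $(a,b)$. Hence
$h_{[X,B]}\not\equiv0$ there, and away from its zeros
\begin{equation}\label{eq:feedback}
\e=\varphi(A,B,M):=-\frac{\Tr(M[X,A])}{\Tr(M[X,B])}.
\end{equation}

The restriction of $\e$ to $(a,b)$ extends holomorphically to a complex rectangle
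around $[a,b]$. So does that of $M$, which solves a linear equation.
Relation~\eqref{eq:feedback} persists, and its denominator has isolated zeros.
Choose a smaller closed rectangle $\Delta$, with rational vertices and sides
parallel to the axes, that contains $[a,b]$ in its interior. Choose also a
rational $t_0\in(a,b)$. Let $\gamma$ be the path that goes vertically from $t_0$
to the upper side of $\Delta$ and then once counterclockwise around
$\partial\Delta$. We can make these choices so that $\gamma$ meets no zero of the
denominator.

The index $\nu$ consists of $\Delta$, $t_0$ and the word defining $X$. There are
countably many such indices. For each of them, let $\Omega_\nu$ be the set of all
$\xi=(A,B,M_0)\in\cP$ for which the solution of
\[
\frac{dM_\xi}{d\tau}=[A+\varphi(A,B,M_\xi)B,\,M_\xi],\qquad M_\xi(t_0)=M_0,
\]
exists along the whole of $\gamma$ with a non-vanishing denominator. This set is
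open, and the solution depends analytically on $\xi$. It need not return to its
previous value after the turn. Let $I_\nu$ be the interval of real points
interior to $\Delta$, and put
\[
\eta_\nu(\xi;t)=\operatorname{Re}\frac1{2\pi i}\int_{\partial\Delta}
\frac{\varphi(A,B,M_\xi(\tau))}{\tau-t}\,d\tau ,
\]
the integral being taken along the second part of $\gamma$. This function is
analytic on $\Omega_\nu\times I_\nu$. For the given field take $M_0=M(t_0)$. By
uniqueness $M_\xi$ is the holomorphic extension of $M$, and Cauchy's formula gives
$\eta_\nu(\xi;\cdot)=\e$ on $(a,b)$.
\end{proof}

\emph{Proof of (b).} Let $m=s+2$. After subdividing, the field has exactly $s$
pieces. Fix the indices $\nu_1,\dots,\nu_s$ of these pieces, and the piece in
which each visit occurs. There are countably many choices. For each choice,
$(U(t_1),\dots,U(t_m))$ is a value of an analytic map whose variables are the pair
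$(A,B)$, one matrix $M_j$ with $(A,B,M_j)\in\Omega_{\nu_j}$ for each piece, the
$s-1$ break points and the $m$ times of visit. Since $p\le2d-3$, the domain has
dimension
\[
p+s(d-3)+(s-1)+m\le md-s-2<md .
\]
The image is therefore a null set.

\medskip
\emph{Proof of (a).} Now the number of parameters is unbounded, so we bound the
rank of the corresponding map instead. We use the fact that singular extremals
sweep out isotropic sets. This is classical for extremals of minimal
order~\cite{BT}, and we prove the version that we need.

Include the times of visit among $\tau_0,\dots,\tau_s$, so that
$t_k=\tau_{j(k)}$. Fix $s$, the indices $\nu_1,\dots,\nu_s$, the numbers $j(k)$,
and the multiplicities $n_1,\dots,n_\ell$ of the ordered eigenvalues of $iZ$,
where $Z$ is the multiplier. Again there are countably many choices. Put
$q=\sum_{i<j}n_in_j$. The unit vectors of $su(N)$ with these multiplicities form
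an analytic manifold $\mathcal Z$ of dimension $2q+\ell-2$. Moreover $\ell\ge2$
and
\begin{equation}\label{eq:q}
q\ge(N-1)+(\ell-2),
\end{equation}
because $q\ge N-1$ when $\ell=2$, and splitting a multiplicity increases $q$.

Let $\mathcal X$ be the analytic manifold of the parameters
$x=(A,B,Z,M_1,\dots,M_s,\tau_1,\dots,\tau_s)$ with $Z\in\mathcal Z$,
$(A,B,M_j)\in\Omega_{\nu_j}$, $0=\tau_0<\dots<\tau_s$ and
$[\tau_{j-1},\tau_j]\subset I_{\nu_j}$. Each $x$ defines the field equal to
$\eta_{\nu_j}(A,B,M_j;\cdot)$ on the $j$-th interval. Parametrize that interval
affinely by $\sigma\in[j-1,j]$. The trajectory $U(x,\sigma)$ then satisfies
\[
\partial_\sigma U=(vA+wB)U,\qquad U(x,0)=I,
\]
where the scalar functions $v,w$ are analytic in $(x,\sigma)$ on each piece.

The field is singular with multiplier $Z$ exactly when $x$ is a zero of the
analytic function $\int_0^s\langle Z,\hat B(x,\sigma)\rangle^2d\sigma$. The zero
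set of a real analytic function is a countable union of analytic
submanifolds~\cite{BM}. Let $\cY$ be one of them. By Sard's theorem it suffices to
prove that
\[
\Phi:\cY\to SU(N)^m,\qquad \Phi(x)=\big(U(x,j(1)),\dots,U(x,j(m))\big),
\]
has rank less than $md$ at every point.

Fix $x\in\cY$. Let $T'\subset T_x\cY$ consist of the tangent vectors $\delta$ with
$\delta A=\delta B=\delta Z=0$. Its codimension is at most $p+2q+\ell-2$. For
$\delta\in T'$ set $Y_\delta(\sigma)=U^{-1}\delta U$. This function is continuous
in $\sigma$, and on each piece
\begin{equation}\label{eq:Y}
\partial_\sigma Y_\delta=\delta v\,\hat A+\delta w\,\hat B,
\qquad\text{with } Y_\delta(0)=0 .
\end{equation}
Define $\omega(X,X')=\langle Z,[X,X']\rangle$. The kernel of this skew form is the
centralizer of $Z$, so its rank is $2q$.

By~\eqref{eq:three}, the identities $\langle Z,\hat B\rangle=0$ and
$\langle Z,\hat A\rangle=\langle Z,A\rangle$ hold for all $\sigma$ and everywhere
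on $\cY$. Differentiate them along $\delta\in T'$. Since
$\delta\hat A=[\hat A,Y_\delta]$ and $\delta\hat B=[\hat B,Y_\delta]$, we get
\[
\omega(\hat A,Y_\delta)=\omega(\hat B,Y_\delta)=0 .
\]
With~\eqref{eq:Y} this gives $\partial_\sigma\omega(Y_\delta,Y_{\delta'})=0$, and
hence $\omega(Y_\delta,Y_{\delta'})=0$, for all $\delta,\delta'\in T'$. For each
$\sigma$ the space $\{Y_\delta(\sigma):\delta\in T'\}$ is thus isotropic for
$\omega$, and its dimension is at most $d-q$. Consequently
\[
\operatorname{rank}d_x\Phi\le m(d-q)+p+2q+\ell-2 .
\]
By~\eqref{eq:q} and $m\ge3$, the right-hand side is at most $md-(m-2)(N-1)+p$.
Finally, \eqref{eq:p} shows that $(m-2)(N-1)=p+3$ in both cases. The rank is at
most $md-3$, which completes the proof.
\end{proof}

\begin{rem}
The hypothesis of the theorem can always be met. We recall the controllability
theorem of Jurdjevic and Sussmann~\cite{JS}: if $X_1,\dots,X_J$ generate the Lie
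algebra of a compact connected Lie group, then every element of the group is a
finite product of factors $e^{tX_j}$ with $t\ge0$. Hence, for a given system, any
list is visited at some times $0=t_0<t_1<\dots<t_m$ under a piecewise constant
field. By Theorem~\ref{thm:all} we can also arrange that $\hmu$ spans on each
$[t_{k-1},t_k]$. By~\eqref{eq:der}, the $C^1$ map $\e\mapsto(U(t_k))_{k=1}^m$ on
$L^1$ is then a submersion at this field. Polynomials are dense in $L^1$, so its
differential is already onto on a finite-dimensional space of polynomials.
Approximate the field by a polynomial and correct it within that space by the
implicit function theorem. The resulting polynomial field visits the same list.
\end{rem}

\section{A lower bound on the number of way-points}

Part (b) of Theorem~\ref{thm:pa} might suggest that a bounded number of
way-points is enough in part (a) too. It is not. For a suitable system, a field
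that switches often enough can stay singular while it steers the propagator
through an entire copy of $U(N-1)$.

\begin{thm}\label{thm:low}
Let $N\ge56(m+1)$ and let $W_1,\dots,W_m\in U(N)$ be arbitrary. There exist real
symmetric $H_0,\mu$ satisfying~\eqref{hyp} and a singular piecewise constant
field, with values in $\{0,1\}$, such that $U(t_k,0)=W_k$ for some times
$t_1,\dots,t_m$. Hence, in the real and in the Hermitian case, a list that is
universal for piecewise constant fields has at least $\lfloor N/56\rfloor$
elements.
\end{thm}

\begin{proof}
Put $n=m+1$. Let $\psi_0$ be the first canonical basis vector and
$\psi_k=W_k\psi_0$. We shall arrange that $\psi(t)=U(t,0)\psi_0$ satisfies
$\psi(t)^*\mu\psi(t)=0$ at all times. The entry $\hmu_{11}(t)$ then vanishes
identically, so the field is singular. A subspace of $\CC^N$ is called real if it
is stable under complex conjugation, and $P_E$ denotes the orthogonal projection
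onto $E$.

\medskip
\emph{Step 1: three unitary operators of finite order connect the $\psi_k$.}
We use amplitude amplification~\cite{BHMT}. Let
$S=\operatorname{span}(\psi_0,\dots,\psi_m)$, and let $F_0\supset S$ be a real
subspace of dimension $2n$. Let $\Gamma$ be the Gram matrix of the $\psi_k$.
Choose an integer $L\ge1$ such that $\theta=\pi/(4L+2)$ satisfies
$n\sin^2\theta\le1$. The matrix $(I-\sin^2\theta\,\Gamma)/\cos^2\theta$ is
positive semidefinite with unit diagonal. Since $\dim(F_0\ominus S)\ge n$, it is
the Gram matrix of unit vectors $\phi_0,\dots,\phi_m\in F_0\ominus S$. The vectors
\[
v_k=\cos\theta\,\phi_k+\sin\theta\,\psi_k
\]
are then orthonormal.

On $F_0$, let $G_1$ permute the $v_k$ cyclically and fix their orthogonal
complement. Let $G_2=2v_0v_0^*-I$ and $G_3=I-2P_S$. These unitary operators have
finite order, and the group they generate contains $(2v_kv_k^*-I)G_3$. This
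product of reflections rotates the real span of $\phi_k$ and $\psi_k$ by $2\theta$,
from $\phi_k$ towards $\psi_k$. As $(2L+1)\theta=\pi/2$, its $L$-th power sends
$v_k$ to $\psi_k$. Thus all the $\psi_k$ lie in one orbit of the group.

\medskip
\emph{Step 2: reduction to two symmetric operators.}
Let $\zeta=e^{2\pi i/7}$ and $b_j=7^{-1/2}(\zeta^{jl})_{l=0}^6$ for
$j\in\ZZ/7\ZZ$, so that $\bar b_j=b_{-j}$. Take a real subspace $F\supset F_0$ of
dimension $f=14n$. Identify $F$ with $F_0\otimes\CC^7$ by a unitary map that
commutes with conjugation and sends $\psi\in F_0$ to $\psi\otimes b_0$. With
$G_0=I$ and $G_{-j}=G_j^T$, define
\[
V_0=\sum_{j=-3}^{3}G_j\otimes b_jb_j^*,\qquad
V_1=I\otimes\operatorname{diag}(1,\zeta,\dots,\zeta^6).
\]
Both operators are unitary, symmetric and of finite order. Also
$V_0\psi_0=\psi_0$ and $V_1^7=I$. The operator $V_1^{-j}V_0V_1^{j}$ acts on $F_0$
as $G_j$. Hence any $\psi_k$ is sent to any other by a product of non-negative
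powers of $V_0$ and $V_1$.

\medskip
\emph{Step 3: the system.}
Since $N\ge4f$, there is an orthogonal decomposition into real subspaces
\[
\CC^N=F\oplus E_0\oplus E_1\oplus R,\qquad
\dim E_0=f-1,\quad\dim E_1=f,\quad\dim R\ge f+1 .
\]
Fix real orthonormal bases of $E_0$, $E_1$ and $R$. For $\alpha>0>\beta$, the real
symmetric matrix
\[
J(\alpha,\beta)=
\begin{pmatrix}0&\sqrt{-\alpha\beta}\\ \sqrt{-\alpha\beta}&\alpha+\beta\end{pmatrix}
\]
has eigenvalues $\alpha$ and $\beta$.

A symmetric unitary operator has a real orthonormal eigenbasis, because its real
and imaginary parts are symmetric and commute. Choose such a basis for $V_c$,
$c\in\{0,1\}$, containing $\psi_0$ when $c=0$. Pair its vectors with the basis
vectors of $E_c$, leaving out $\psi_0$ when $c=0$. Define $K_c$ on $F\oplus E_c$ as
follows. On a pair whose first vector has eigenvalue $e^{-i\lambda}$, with
$0<\lambda\le2\pi$, it acts as $J(\lambda,\lambda-4\pi)$. In addition
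$K_0\psi_0=0$. Then $K_c$ is real symmetric, $P_FK_cP_F=0$, and
\begin{equation}\label{eq:K}
e^{-iK_c}|_F=V_c,\qquad e^{-7iK_1}=I,\qquad
P_FK_0E_0=F\ominus\CC\psi_0,\qquad K_1\psi_0\in E_1\setminus\{0\}.
\end{equation}

On $Q=E_0\oplus R$ define a real symmetric $D_1$ by blocks $J$ that pair the basis
vectors of $E_0$ with some basis vectors of $R$, and by diagonal entries on the
remaining ones. Then $P_{E_0}D_1P_{E_0}=0$. We take its eigenvalues of the form
$\pm2\pi/\ell_i$, with distinct primes $\ell_i>7$. Let $(u_i)$ be a corresponding
real orthonormal eigenbasis of $Q$. Each $r_i=P_Ru_i$ is non-zero, since an
eigenvector lying in $E_0$ would have eigenvalue $0$.

On $E_1\oplus R$ let
$D_0=\left(\begin{smallmatrix}0&\Theta\\ \Theta^T&\Lambda\end{smallmatrix}\right)$,
where $\Theta:R\to E_1$ is real and onto, and $\Lambda$ is real symmetric. Set
\[
H_0=K_0\oplus D_0,\qquad H_1=K_1\oplus D_1,\qquad \mu=H_0-H_1 .
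\]
The Hamiltonian for the field value $c\in\{0,1\}$ is thus $H_c$. We choose
$\Lambda$ so that
\begin{equation}\label{eq:Lambda}
\Tr H_0=\Tr H_1,\qquad u_i^TH_0u_j\ne0\quad(i\ne j).
\end{equation}
This is possible. The first condition fixes $\Tr\Lambda$. The quantity
$u_i^TH_0u_j$ equals $r_i^T\Lambda r_j$ plus a constant. It is not constant on the
hyperplane of fixed trace, because $r_ir_j^T+r_jr_i^T$ has rank $1$ or $2$ and so
is not a multiple of the identity of $R$.

In particular $\Tr\mu=0$. Moreover $\Tr H_0=\Tr K_1+\Tr D_1\ne0$, since
$\Tr K_1$ belongs to $\frac{2\pi}{7}\ZZ$ and $\Tr D_1$ does not.

\medskip
\emph{Step 4: singular moves.}
We allow two kinds of move.
\begin{itemize}
\item[(i)] If the current state $\psi$ lies in $F$, hold the field at
$c\in\{0,1\}$ for one unit of time.
\item[(ii)] If the current state is $\psi_0$, hold the field at $0$ for any
length of time.
\end{itemize}
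During (i) the state stays in $F\oplus E_c$. The expectation of $H_c$ is conserved
and is initially zero. The expectation of $H_{1-c}$ is zero, because the
compression of $H_{1-c}$ to $F\oplus E_c$ vanishes. Hence
$\psi(t)^*\mu\psi(t)=0$. The move ends at $V_c\psi\in F$. During (ii) the state
remains $\psi_0$, and $\psi_0^*\mu\psi_0=0$. Every finite sequence of moves
therefore gives a singular field.

\medskip
\emph{Step 5: the loops at $\psi_0$.}
Let $\Sigma$ be the semigroup of propagators of the sequences of moves that lead
from $\psi_0$ to $\psi_0$. We claim that $\Sigma$ is the whole group
$U(\psi_0^\perp)$ of unitary operators fixing $\psi_0$.

It contains $e^{-itH_0}$ for $t\ge0$, and $g=e^{-7iH_1}$. By~\eqref{eq:K}, $g$ is
the identity on $Q^\perp=F\oplus E_1$. Also $gu_i=\chi_iu_i$, where $\chi_i$ is a
root of unity of order $\ell_i$. Thus $g$ has finite order, and $\Sigma$ contains
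$g^je^{-itH_0}g^{-j}$ for all $j\in\ZZ$ and $t\ge0$. Let
$\fh\subset u(\psi_0^\perp)$ be the Lie algebra generated by the matrices
$-ig^jH_0g^{-j}$. By the theorem of Jurdjevic and Sussmann, the claim follows if
$\fh=u(\psi_0^\perp)$.

The complexification $\fh_\CC$ is stable under adjoints and under
$X\mapsto gXg^{-1}$. It therefore contains the components of $H_0$ in the
eigenspaces of the latter map. The eigenvalues $\chi_i$, $\bar\chi_i$ and
$\chi_i\bar\chi_j$ ($i\ne j$) are pairwise distinct and different from $1$, since
the $\ell_i$ are distinct odd primes. Using~\eqref{eq:Lambda} we obtain
\[
u_iu_j^*\in\fh_\CC\quad(i\ne j),\qquad
y_iu_i^*\in\fh_\CC,\quad\text{where } y_i=P_{Q^\perp}H_0u_i .
\]
Taking commutators, $y_iu_j^*\in\fh_\CC$ for all $i,j$. By~\eqref{eq:K} and the
surjectivity of $\Theta$, the $y_i$ span
\[
Q'=(F\ominus\CC\psi_0)\oplus E_1=\psi_0^\perp\ominus Q .
\]
So $\fh_\CC$ contains all linear maps from $Q$ to $Q'$ and their adjoints. These
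generate $sl(\psi_0^\perp)$. As $\Tr H_0\ne0$, we conclude that
$\fh=u(\psi_0^\perp)$.

This also gives controllability. The algebra $\LL$ contains $-iH_0$ and $-iH_1$.
It is thus stable under conjugation by $g$, and so it contains
$\fh=u(\psi_0^\perp)$. By~\eqref{eq:K}, $y=H_1\psi_0$ is a non-zero vector of
$\psi_0^\perp$. Subtracting an element of $\fh$ from $-iH_1$ shows that
$-i(y\psi_0^*+\psi_0y^*)\in\LL$. Conjugation by $U(\psi_0^\perp)$ and scaling extend
this to every $y\in\psi_0^\perp$. These matrices generate $su(N)$. Hence
$\LL=u(N)$, and~\eqref{hyp} holds.

\medskip
\emph{Step 6: visiting the list.}
Put $W_0=I$, and suppose that a sequence of moves has produced the propagator
$W_{k-1}$, so that the state is $\psi_{k-1}$. By Step 2, moves of type (i) bring
the state back to $\psi_0$. Let $U'$ be the total propagator at that time. Let
$U''$ be the propagator of a sequence of moves from $\psi_0$ to $\psi_k$. The
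operator $(U'')^{-1}W_k(U')^{-1}$ fixes $\psi_0$, so it belongs to $\Sigma$. Perform
a corresponding loop, and then the sequence that gives $U''$. The total propagator
is now $W_k$. Induction on $k$ completes the proof.
\end{proof}

\section{Conclusion and discussion}

Let $m(N)$ be the least length of a list that is universal for piecewise analytic
fields in the real case. Theorems~\ref{thm:pa} and~\ref{thm:low} give
\[
\lfloor N/56\rfloor\le m(N)\le N+4 ,
\]
and the same bounds hold for piecewise constant fields. The growth with $N$ is due
to the switchings, since $s+2$ way-points suffice for fields with $s$ analytic
pieces. For arbitrary integrable fields, Theorem~\ref{thm:all} gives one explicit
list for all controllable systems. In the real case it has about a third of the
length of the dipole dependent list of~\cite{HRT}, and it does not need the
condition $\mu_{ij}\ne0$.

Some questions remain. For integrable fields we have only a linear lower bound and
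a quadratic upper bound, and we do not know the true order. The construction
in~\cite{LRT26}, although made for smooth distributions, shows that infinitely many
switchings can greatly enlarge the set reached by singular trajectories. Also, the
lists of Theorem~\ref{thm:pa} are obtained by random choice, and our results concern
exact visits. Explicit lists of linear length, and bounds that tolerate errors in
the visits, would be useful in experiments.

\end{document}
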